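# Rank-type U-processes with infinite-dimensional parameters, and binomial likelihood estimation for the Box–Cox model with a nonparametric covariate effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

The profile binomial likelihood, the rank correlation and the empirical AUC are built from indicators that compare the values of an index function. Their asymptotic theory needs a uniform bound on the remainder left by the Hájek projection, and sharp bounds have been available only for Vapnik–Chervonenkis type classes. We determine the size of this remainder for infinite-dimensional classes. Suppose that the indices have bounded densities and sup-norm entropy of order $\delta^{-\gamma}$. If $\gamma<1$, the remainder is of order $1/n$ and has a Gaussian chaos limit. If $\gamma>1$, it is of order $n^{-1/\gamma}$. The threshold and the rate are sharp, already for the Mann–Whitney statistic over a Hölder ball. They match the classical bounds for Lipschitz kernels, so the discontinuity of the indicator costs nothing. The proof combines chaining with the deletion of a few observations at each scale. For the Box–Cox model with unknown regression function and unknown error distribution, we show that an unsmoothed binomial likelihood attains the rate $n^{-1/(2+\gamma)}$ when $\gamma<2$, and gives an asymptotically normal estimator of the power when $\gamma<1$. We obtain the corresponding rate for maximum rank correlation.

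**Keywords:** Binomial likelihood; Box–Cox transformation; deletion method; Hájek projection; maximum rank correlation; U-processes

## 1 Introduction

The power transformation of Box and Cox (1964) is the standard way to bring a positive response to a scale on which regression errors are additive. For independent and identically distributed (i.i.d.) observations $Z_i=(Y_i,X_i)$ with law $P$, the model is
$$
Y_i^{(\lambda)}=g(X_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}
$$
where $y^{(\lambda)}=(y^\lambda-1)/\lambda$, $y^{(0)}=\log y$, and $\epsilon_i$ is independent of $X_i$.

For linear $g$ and an unknown error distribution, Foster et al. (2001) gave a minimum distance estimator and Li et al. (2021) a maximum profile binomial likelihood estimator. Neither method smooths: residuals are compared through indicators. The rank correlation of Han (1987) and the empirical AUC have the same structure, and we call such criteria *rank-type*. Li et al. (2021) found that the available U-process theory did not cover their criterion, and they left nonlinear covariate effects for future work.

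The obstacle is common to all these criteria. For a kernel $f$ of $m\ge2$ arguments, let $\mathbb U_nf$ be its average over ordered $m$-tuples of distinct observations, and let $\mathbb P_n$ be the empirical measure. The Hájek projection gives
$$
\mathbb U_nf=P^mf+(\mathbb P_n-P)\zeta_f+\mathbb R_nf,\qquad 
\zeta_f(z)=\sum_{k=1}^mE\{f(Z_1,\ldots,Z_m)\mid Z_k=z\}. \tag{2}
$$
Integration smooths the indicators, so the linear term is easy to handle. All the roughness is in the remainder $\mathbb R_nf$. Following Sherman (1993), one proves asymptotic normality by showing that this remainder varies by $o_p(1/n)$ over small neighbourhoods of the parameter. For a function-valued parameter, it has not been known when this is true.

We answer that question with a maximal inequality for $\mathbb R_n$. When the unknown function ranges over a Hölder ball of smoothness $s$ in dimension $d$, the inequality has three consequences.

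- If $s>d$, the remainder is $O_p(1/n)$ and its local variation is $o_p(1/n)$.
- If $s<d$, the remainder is $O_p(n^{-s/d})$.
- If $s>d/2$, the U-process has a Gaussian limit, although its kernels need not form a Donsker class.

Lower bounds show that the bounds on the remainder cannot be improved. We then maximize a binomial likelihood for model (1) jointly over $\lambda$ and a nonparametric $g$. The estimator of $g$ converges at the optimal regression rate when $s>d/2$, and that of $\lambda$ is root-$n$ asymptotically normal when $s>d$.

Section 2 reviews earlier approaches, and Section 3 defines the estimator. Section 4 contains the main results on U-processes. Section 5 applies them to the Box–Cox model and Section 6 to ranking. Section 7 discusses what remains open. The conditions and the proofs are in three appendices.

## 2 Existing Methods

Nolan and Pollard (1987) and Sherman (1994) bounded degenerate U-processes over Euclidean classes. Later maximal inequalities assume a finite uniform entropy integral; see de la Peña and Giné (1999), Chen and Kato (2020), Han (2022) and, for exchangeable arrays, Chiang (2025). For indicators, finite uniform entropy means finite Vapnik–Chervonenkis (VC) dimension. Comparisons indexed by a Hölder ball have infinite VC dimension, whatever the smoothness.

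Arcones and Giné (1993) gave conditions in terms of random entropies and derived results under bracketing from them. For a degenerate term of order two, however, chaining in one $L_2$ metric requires the entropy itself to be integrable. Moving an index by $\delta$ moves an indicator by about $\delta^{1/2}$ in $L_2$. This route therefore cannot go beyond $s>2d$. For the same reason, the reduction to independent pairs (Hoeffding, 1963), followed by the theorem of Ossiander (1987), gives root-$n$ bounds only for $s>d$.

Statistical work has mostly avoided the problem. Clémençon et al. (2008) bounded the excess ranking risk by the supremum of a Rademacher chaos, which they evaluated for VC classes. Fan et al. (2020) studied rank estimators of growing finite dimension, and Breunig and Martin (2020) used finite-dimensional sieves. A well-tuned sieve can give good rates, but the VC bound on the remainder grows with its dimension. For transformation models with a nonparametric regression function, Linton et al. (2008) obtained root-$n$ estimators of the transformation parameter by kernel smoothing.

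## 3 Maximum Profile Binomial Likelihood Estimation

Let $\theta=(\lambda,g)$ range over $\Theta=\Lambda\times\mathcal G$, where $\mathcal G$ is a class of functions, and put $v_\theta(y,x)=y^{(\lambda)}-g(x)$. Under (1), the conditional probability of $Y_i\le Y_j$ given $(X_i,Y_j)$ is the error distribution function at $v_\theta(Y_j,X_i)$. It can be estimated by
$$
\widehat\pi_{ij}(\theta)=\frac1{n-2}\sum_{k\ne i,j}I\{v_\theta(Y_k,X_k)\le v_\theta(Y_j,X_i)\}.
$$
Fix a positive, twice continuously differentiable function $w$ on $[0,1]$, and let $\phi(a,t)=\int_{1/2}^tw(u)(a-u)\,du$. The criterion is
$$
\ell_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\phi\{I(Y_i\le Y_j),\widehat\pi_{ij}(\theta)\}. \tag{3}
$$
It takes finitely many values, and $\widehat\theta=(\widehat\lambda,\widehat g)$ denotes any maximizer over $\Theta$. Adding a constant to $g$ does not change (3), so $g$ is estimated up to a constant.

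With $w(u)=1/\{(u+\kappa)(1-u+\kappa)\}$ for a fixed $\kappa>0$, maximizing (3) is the same as maximizing the sum of the binomial log-likelihood terms
$$
(I_{ij}+\kappa)\log(\widehat\pi_{ij}+\kappa)+(1-I_{ij}+\kappa)\log(1-\widehat\pi_{ij}+\kappa),\qquad I_{ij}=I(Y_i\le Y_j).
$$
The choice $w=1$ gives a squared distance like that of Foster et al. (2001).

**Remark 1.** Criterion (3) is due to Li et al. (2021), who take $g$ linear and $\kappa=0$, and use a truncated empirical distribution function of all $n$ residuals. They keep the logarithms bounded by assuming that the fitted probabilities stay away from 0 and 1. That assumption cannot hold for continuous errors, so we use $\kappa>0$, which causes no bias. They control the remainder with brackets whose sizes are inflated by $\sqrt n$. This costs a logarithm in finite dimensions, but would cost a power of $n$ here.

## 4 Asymptotic Theory for Rank-Type U-Processes

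The basic case has two samples. Let $U_1,\ldots,U_n$ and $U'_1,\ldots,U'_n$ be independent samples from $P$ and $Q$, with empirical measures $\mathbb P_n$ and $\mathbb Q_n$. For a bounded measurable kernel $f$, define
$$
\mathbb D_nf=n\{(\mathbb P_n-P)\times(\mathbb Q_n-Q)\}f,
$$
$$
\|f\|_*=\max\Big\{\sup_u\int|f(u,u')|\,dQ(u'),\ \sup_{u'}\int|f(u,u')|\,dP(u)\Big\}.
$$
Thus $\mathbb D_nf/n$ is the Hájek remainder of the two-sample U-statistic.

Let $\mathcal F$ be a class of measurable kernels with values in $[0,1]$. A bracket $[l,r]$ consists of the kernels lying pointwise between two measurable kernels $l\le r$, and its size is $\|r-l\|_*$. Let $N_*(\delta)$ be the least number of brackets of size at most $\delta$ that cover $\mathcal F$. We call positive numbers $\delta_0,\delta_1,\ldots$ *admissible* if
$$
N_*(\delta_0)=1\qquad\text{and}\qquad N_*(\delta_q)\le2^{2^q}\quad(q\ge1).
$$
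One may always take $\delta_0=1$.

This norm suits rank-type kernels. Let $f_v(u,u')=a(u,u')I\{v(u)\le v(u')\}$, where $0\le a\le1$ is fixed and $v$ ranges over a class $\mathcal V$. Suppose that all the variables $v(U_1)$ and $v(U'_1)$ have densities bounded by $K$. If $\|v-\bar v\|_\infty\le\delta$, then $f_v$ lies between the two kernels $aI\{\bar v(u)\le\bar v(u')\mp2\delta\}$. Hence
$$
N_*(4K\delta)\le N(\delta,\mathcal V,\|\cdot\|_\infty), \tag{4}
$$
where $N$ is the covering number. The same holds for strict inequalities. For a Hölder ball, $\log N(\delta,\mathcal V,\|\cdot\|_\infty)\lesssim\delta^{-d/s}$; see Theorem 2.7.1 of van der Vaart and Wellner (1996), cited below as VW.

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, and $\rightsquigarrow$ for weak convergence. Expectations and probabilities are outer ones where necessary.

**Theorem 1.** *There is a universal constant $C$ such that, for every $n$, every class $\mathcal F$ and every admissible sequence,*
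$$
E\sup_{f,f'\in\mathcal F}|\mathbb D_n(f-f')|\le C\sum_{q=0}^{\lfloor\log_2n\rfloor}\big\{(2^q\delta_q)^{1/2}+2^q\delta_q\big\}.
$$

For a one-sample kernel of order $m$, define $\|\cdot\|_*$ and $N_*$ by treating $(z_1,\ldots,z_{m-1})$ as the first argument, with law $P^{m-1}$, and $z_m$ as the second.

**Theorem 2.** *Let $\mathcal F$ be a class of measurable kernels of order $m\ge2$ with values in $[0,1]$.*

*(a) If $\int_0^1\{\log N_*(t)\}^{1/2}dt<\infty$, then $E\sup_f|\mathbb R_nf|=o(n^{-1/2})$, and $\sqrt n(\mathbb U_n-P^m)$ converges weakly in $\ell^\infty(\mathcal F)$ to a Gaussian process.*

*(b) If $\int_0^1\{\log N_*(t^2)\}^{1/2}dt<\infty$, then $E\sup_f|\mathbb R_nf|=O(1/n)$, and $n\mathbb R_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a Gaussian chaos of order two. Moreover, for every $\eta_n\to0$,*
$$
E\sup_{P^m|f-f'|\le\eta_n}|n\mathbb R_n(f-f')|\to0. \tag{5}
$$

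*(c) If $\log N_*(\delta)\lesssim\delta^{-\gamma}$, then $E\sup_f|\mathbb R_nf|$ is $O(n^{-1}\log n)$ for $\gamma=1$ and $O(n^{-1/\gamma})$ for $\gamma>1$.*

*The bounds, including (5), also hold for two samples with $\mathbb D_n/n$ in place of $\mathbb R_n$.*

The condition in (b) has the form of the condition of Dudley (1978) for the ordinary empirical process on a class of sets. The next result shows that it cannot be weakened, and that the rate for $\gamma>1$ is attained.

**Theorem 3.** *(a) Let $1=\delta_0\ge\delta_1\ge\cdots$ be positive numbers tending to zero with $\sum_q(2^q\delta_q)^{1/2}=\infty$. They are admissible for a class of indicators such that $E\sup_f|\mathbb D_nf|\to\infty$.*

*(b) Let $P=Q$ be uniform on $[0,1]\times[0,1]^d$, let $\mathcal H^s$ be the unit Hölder ball of smoothness $s$ on $[0,1]^d$, and let*
$$
f_g\{(t,x),(t',x')\}=I\{t+g(x)\le t'+g(x')\}.
$$
*There is $c=c(s,d)>0$ such that, for every $n$,*
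$$
E\sup_{g\in\mathcal H^s,\ \|g\|_\infty\le n^{-s/d}}|\mathbb D_n(f_g-f_0)|\ge c\,n^{1-s/d}.
$$

For this Mann–Whitney process, therefore, (5) holds if and only if $s>d$. For $s<d$, the expected supremum of the remainder has exact order $n^{-s/d}$. It is $o(n^{-1/2})$ if and only if $s>d/2$.

The two terms in Theorem 1 correspond to the Hilbert–Schmidt and operator norms in the two-metric bound for Gaussian chaos (Talagrand, 2014). The difficulty is that the sample does not inherit the small operator norm of a bracket. Among exponentially many brackets, some contain dense clusters of sample pairs. We show that deleting $O(2^q)$ observations removes these clusters from a bracket of level $q$, and we bound the effect of the deleted observations using the previous level.

The scheme follows the adaptive truncation of Ossiander (1987), with deletion of observations in place of truncation of values. Deletion arguments for random graphs are due to Rödl and Ruciński (1995) and Janson and Ruciński (2004). Feige and Ofek (2005) removed vertices to control an operator norm. The proofs are in Appendix B.

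## 5 Asymptotic Distribution of Estimators

Let $\theta_0=(\lambda_0,g_0)$ be the true parameter and $F_0$ the distribution function of $\epsilon$. Define $\tau$ by $\tau(y^{(\lambda_0)})=\partial y^{(\lambda)}/\partial\lambda\,|_{\lambda=\lambda_0}$, and put
$$
V=v_{\theta_0}(Y_2,X_1),\qquad b(x,e)=\tau\{g_0(x)+e\}-E\,\tau\{g_0(X)+e\}.
$$
Products containing $F_0'(e)$ are taken to be zero when $F_0'(e)=0$. Let
$$
\omega_j(x)=E\big[w\{F_0(V)\}F_0'(V)^2\,b(x,V)^j\mid X_1=x\big]\quad(j=0,1),\qquad g^*=\frac{\omega_1-c^*}{\omega_0},
$$
where the constant $c^*$ is chosen so that $Eg^*(X)=0$. With $B=F_0'(V)\{b(X_1,V)-g^*(X_1)\}$, define
$$
\begin{aligned}
\varphi(z)&=E\big[w\{F_0(V)\}B\{I(Y_1\le Y_2)-F_0(V)\}\mid Z_1=z\big],\\
\psi(z)&=-E\big[w\{F_0(V)\}B\,I\{v_{\theta_0}(z)\le V\}\big],\\
\Sigma_1&=E[w\{F_0(V)\}B^2],\qquad \Sigma_2=\operatorname{var}\{\varphi(Z)+\psi(Z)\}.
\end{aligned}
$$

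**Theorem 4.** *Assume Conditions 1 and 2 in Appendix A, so that $\log N(\delta,\mathcal G,\|\cdot\|_\infty)\lesssim\delta^{-\gamma}$.*

*(a) If $\gamma<2$, then*
$$
|\widehat\lambda-\lambda_0|+\inf_{c\in\mathbb R}\|\widehat g-g_0-c\|_{L_2(P_X)}=O_p(n^{-1/(2+\gamma)}).
$$

*(b) If $\gamma<1$ and Condition 3 also holds, then $\Sigma_1>0$ and*
$$
\sqrt n(\widehat\lambda-\lambda_0)\rightsquigarrow N(0,\Sigma_2/\Sigma_1^2).
$$

For a Hölder ball, the rate in (a) is $n^{-s/(2s+d)}$, the optimal rate in nonparametric regression (Stone, 1982). Identifiability and the positivity of $\Sigma_1$ are proved in Appendix C and need not be assumed.

**Remark 2.** The functions $\varphi$ and $\psi$ are the analogues of those of Li et al. (2021). Their covariance formula has a further factor $1/4$. It comes from a missing factor $1/2$ in the second-order Taylor term in Lemma 17 of their supplement.

## 6 Ranking Application

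Let $\widehat v$ maximize the rank correlation
$$
C_n(v)=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)\,I\{v(X_i)>v(X_j)\}
$$
over a class $\mathcal V$, and put $C(v)=EC_n(v)$. For binary $Y$ this is empirical AUC maximization. Model (1) is not assumed here.

**Theorem 5.** *Assume Conditions 4 and 5 in Appendix A, with entropy exponent $\gamma<2$ and optimal index $v_0\in\mathcal V$. Then*
$$
C(v_0)-C(\widehat v)=O_p(n^{-2/(2+\gamma)}).
$$

For example, take $v(x)=x_0+g(x_1,\ldots,x_d)$, where $g$ ranges over a Hölder ball and $X_0$ has a bounded conditional density given the other covariates. The excess risk is then $O_p(n^{-2s/(2s+d)})$ for every $s>d/2$. This carries the fast rates of Clémençon et al. (2008) beyond VC classes, with no sieve and no surrogate loss.

## 7 Discussion

Rank-type criteria are often smoothed, or restricted to a sieve, to make their analysis possible. When the indices have bounded densities, Theorem 2 shows that this is unnecessary for controlling the Hájek remainder. Because (5) is uniform, it also applies when a nuisance function is estimated from the same data and inserted into a rank criterion.

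Several questions remain. Theorem 4 assumes a compactly supported response and a bounded weight $w$, so it excludes $\kappa=0$. It makes no claim of semiparametric efficiency, and we have not studied computation. We do not know whether $\widehat\lambda$ is asymptotically normal for $1\le\gamma<2$. Theorem 3 shows that a general proof in that range cannot rest on (5).

## Appendix A: Regularity Conditions

Conditions 1–3 concern the Box–Cox model.

**Condition 1.** The response takes values in a compact interval $\mathcal Y\subset(0,\infty)$. The error is independent of $X$, and $F_0$ is three times continuously differentiable on $\mathbb R$. The variable $g_0(X)$ is not almost surely constant. The set $\Lambda$ is a compact interval with $\lambda_0$ in its interior.

**Condition 2.** The class $\mathcal G$ consists of bounded measurable functions, is closed in the sup norm, and contains $g_0$. For some $\gamma>0$, it satisfies $\log N(\delta,\mathcal G,\|\cdot\|_\infty)\lesssim\delta^{-\gamma}$.

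**Condition 3.** The class $\mathcal G$ is convex, and $g_0\pm c_1g^*\in\mathcal G$ for some $c_1>0$.

Condition 3 holds if $X$ has support $[0,1]^d$, $\mathcal G$ is a Hölder ball of smoothness $s>d$ with $g_0$ in its interior, and $F_0'$ has $\lceil s\rceil$ continuous derivatives. Indeed,
$$
\omega_j(x)=\int w\{F_0(e)\}F_0'(e)^2\,b(x,e)^j\,EF_0'\{e+g_0(x)-g_0(X)\}\,de \tag{6}
$$
is then a $C^{\lceil s\rceil}$ function of $g_0(x)$. Since $\omega_0$ is bounded away from zero (Appendix C, Step 2), $g^*$ has finite Hölder norm.

Conditions 4 and 5 concern ranking. Put
$$
\rho(x,x')=E\{\operatorname{sign}(Y_1-Y_2)\mid X_1=x,\ X_2=x'\}.
$$

**Condition 4.** For some $\gamma>0$, $\log N(\delta,\mathcal V,\|\cdot\|_\infty)\lesssim\delta^{-\gamma}$. For every $v\in\mathcal V$, the variable $v(X)$ has a density bounded by $K$.

**Condition 5.** Some $v_0\in\mathcal V$ satisfies $\rho(x,x')\{v_0(x)-v_0(x')\}\ge0$ for all $x,x'$. Also, $\Pr\{|\rho(x,X)|\le t\}\le Kt$ for all $x$ and $t>0$.

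For binary $Y$, Condition 5 holds, for a suitable $K$, if $E(Y\mid X)$ is an increasing function of $v_0(X)$ and has a bounded density.

## Appendix B: Proofs of Theorems 1–3

### Proof of Theorem 1

All constants in this proof are universal. Put
$$
a_q=(2^q\delta_q)^{1/2}+2^q\delta_q,\qquad J=\lfloor\log_2n\rfloor.
$$
For each $q$, fix a cover by brackets as in the definition of admissibility, with endpoints in $[0,1]$. Assign each $f$ to one bracket that contains it. Let $\mathcal A_q$ be the partition of $\mathcal F$ according to the brackets assigned at levels $0,\ldots,q$. Then $|\mathcal A_0|=1$ and $|\mathcal A_q|\le4^{2^q}$.

Intersecting the assigned brackets gives each cell $A\in\mathcal A_q$ a bracket $[l_A,r_A]$. It has size at most $\delta_q$ and lies inside the bracket of the parent cell. For $f\in A\in\mathcal A_q$, write $f_q=l_A$.

We prove in three steps that, for $0\le q_0\le J$,
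$$
E\sup_f|\mathbb D_n(f-f_{q_0})|\lesssim\sum_{q=q_0}^Ja_q+|\mathcal A_{q_0}|\min(a_{q_0},2^{q_0}/n). \tag{7}
$$
The theorem follows on taking $q_0=0$.

#### Step 1: Reduction to finitely many 0–1 matrices

Let $f\in A\in\mathcal A_J$, so that $0\le f-l_A\le r_A-l_A$. The integral of $r_A-l_A$ is at most $\delta_J$ under each of $\mathbb P_n\times Q$, $P\times\mathbb Q_n$ and $P\times Q$. Hence
$$
|\mathbb D_n(f-l_A)|\le|\mathbb D_n(r_A-l_A)|+3n\delta_J,\qquad n\delta_J\le2a_J.
$$
It therefore suffices to bound the maximum of $|\mathbb D_n(h-l_{A_{q_0}})|$ over the finitely many chains of cells $A_{q_0}\supset\cdots\supset A_J$ and choices $h\in\{l_{A_J},r_{A_J}\}$.

Symmetrize each sample conditionally on the other (VW, Lemma 2.3.1). With independent random signs $\sigma_i,\sigma_j'$, the expected maximum is at most
$$
\frac4nE\max\Big|\sum_{i,j}\sigma_i\sigma_j'(h-l_{A_{q_0}})(U_i,U_j')\Big|. \tag{8}
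$$

Attach independent uniform variables $\xi_i,\xi_j'$ on $[0,1)$ to the observations. Replace each bracket endpoint $h$ by the indicator
$$
\widetilde h\{(u,\xi),(u',\xi')\}=I\{(\xi+\xi')\bmod1<h(u,u')\}.
$$
This map preserves order. It also preserves bracket sizes, because $(\xi+\xi')\bmod1$ is uniform when either summand is fixed. Averaging over the new variables recovers $h$, so by Jensen's inequality the replacement can only increase (8). We may thus assume that all endpoints are indicators.

For a chain as above, let $\mathbf H$ and $\mathbf H_q$ be the $n\times n$ matrices of the values of $h$ and $l_{A_q}$ at the pairs $(U_i,U_j')$. We must bound $E\max|\sigma^T(\mathbf H-\mathbf H_{q_0})\sigma'|$.

#### Step 2: Deletion of observations

For a cell $A$, let $\Gamma_A$ be the bipartite graph that joins row $i$ to column $j$ when $(r_A-l_A)(U_i,U_j')=1$. The graph of a cell is contained in that of its parent. Put
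$$
\nu_q=\big\lfloor32n\{\delta_q+(\delta_q/2^q)^{1/2}\}\big\rfloor,\qquad\text{so that}\qquad2^q\nu_q\le32na_q. \tag{9}
$$

For $A\in\mathcal A_{q_0}$, let $D_A$ be the set of vertices of degree greater than $\nu_{q_0}$ in $\Gamma_A$. For $A\in\mathcal A_q$ with $q>q_0$, let $D_A$ be the set given by Lemma 1(i) below with $p=2^q$. In both cases, deleting $D_A$ from $\Gamma_A$ leaves all degrees at most $\nu_q$. These sets do not depend on the signs.

For $A\in\mathcal A_q$, let $T_A$ be the largest number of edges in a subgraph of $\Gamma_A$ with all degrees at most $\nu_q$. Since $|\mathcal A_q|\le4^{2^q}$, parts (i) and (ii) of Lemma 1 give
$$
E\max_{A\in\mathcal A_q}|D_A|\lesssim2^q\quad(q>q_0),\qquad 
E\max_{A\in\mathcal A_q}T_A\le2^{q+1}\nu_q+4n^2\delta_q\quad(q\ge q_0). \tag{10}
$$

**Lemma 1.** *Let $\Delta$ be an indicator kernel with $\|\Delta\|_*\le\delta$, and let $\Gamma$ join row $i$ to column $j$ when $\Delta(U_i,U'_j)=1$. For an integer $p\ge1$, put $\nu=\lfloor32n\{\delta+(\delta/p)^{1/2}\}\rfloor$.*

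*(i) There is a vertex set $D$, determined by $\Gamma$, whose deletion leaves all degrees at most $\nu$, and $\Pr(|D|>2t)\le e^{-t}$ for all $t\ge p$.*

*(ii) The largest number $T$ of edges in a subgraph with all degrees at most $\nu$ satisfies $E(T-2p\nu)_+^p\le(n^2\delta)^p$.*

*(iii) The expected number of edges with an endpoint of degree greater than $\nu$ is at most $\min\{p,n(p\delta)^{1/2}\}$.*

*Proof.* Let $k=\nu+1$, so that $k>32n\delta$ and $k>32n(\delta/p)^{1/2}$. A *star* is a vertex together with $k$ vertices on the other side. It is *present* if all its $k$ edges belong to $\Gamma$. Conditioning on the observation at the centre shows that this has probability at most $\delta^k$.

Let $\mu$ be the expected number of present stars. Using $k^{k-1}/(k-1)!\le e^{k-1}$, we get
$$
k\mu\le2nk\frac{(n\delta)^k}{k!}=2n^2\delta\frac{(n\delta)^{k-1}}{(k-1)!}\le2n^2\delta\,(e/32)^{k-1}.
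$$
We have $n^2\delta\le pk^2/1024$ and $n^2\delta\le n(p\delta)^{1/2}k/32$. Also $k^2(e^2/32)^{k-1}\le1$. It follows that
$$
k\mu\le pe^{-k-1}\qquad\text{and}\qquad k\mu\le n(p\delta)^{1/2}. \tag{11}
$$
Every edge counted in (iii) lies in a present star, so (11) proves (iii).

For (i), choose by a fixed rule a maximal family of vertex-disjoint present stars, and let $D$ be its vertex set. By maximality, no present star survives the deletion. Each star has at most $2k$ vertices, so $|D|>2t$ requires at least $r=\lceil t/k\rceil$ disjoint present stars. Disjoint stars are present independently. As in Erdős and Tetali (1990), and using (11),
$$
\Pr(|D|>2t)\le\frac{\mu^r}{r!}\le\Big(\frac{ek\mu}{t}\Big)^r\le e^{-kr}\le e^{-t}.
$$

For (ii), consider a subgraph with $T$ edges and all degrees at most $\nu$. Each of its edges meets at most $2\nu$ of its edges, itself included. It therefore contains at least $(T-2p\nu)_+^p$ ordered $p$-tuples of vertex-disjoint edges. By independence, the expected number of such tuples in $\Gamma$ is at most $(n^2\delta)^p$. ∎

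#### Step 3: Chaining

Given a chain, let $\Pi_q$ be the operation that sets to zero the rows and columns in $D_{A_{q_0}}\cup\cdots\cup D_{A_q}$. Telescoping gives
$$
\begin{aligned}
\mathbf H-\mathbf H_{q_0}={}&(1-\Pi_{q_0})(\mathbf H-\mathbf H_{q_0})+\sum_{q=q_0+1}^J(\Pi_{q-1}-\Pi_q)(\mathbf H-\mathbf H_q)\\
&+\Pi_J(\mathbf H-\mathbf H_J)+\sum_{q=q_0+1}^J\Pi_{q-1}(\mathbf H_q-\mathbf H_{q-1}).
\end{aligned}\tag{12}
$$
Each summand is a 0–1 matrix. The matrix $\mathbf H-\mathbf H_q$ is supported on $\Gamma_{A_q}$, and $\mathbf H_q-\mathbf H_{q-1}$ on $\Gamma_{A_{q-1}}$. For the first three terms of (12), we bound $|\sigma^T\mathbf M\sigma'|$ by the number of ones in $\mathbf M$.

By Lemma 1(iii), summed over $\mathcal A_{q_0}$, the first term has expected maximum at most $|\mathcal A_{q_0}|\min(2^{q_0},na_{q_0})$.

In the second term, the ones of the $q$th summand are edges of $\Gamma_{A_{q-1}}$ that avoid $D_{A_{q-1}}$ and meet $D_{A_q}$. There are at most $|D_{A_q}|\nu_{q-1}$ of them. By (9) and (10), the expected maximum is $\lesssim na_{q-1}$.

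The third term has at most $n\nu_J\le2^{J+1}\nu_J\lesssim na_J$ ones.

In the last term, given the observations, the $q$th summand is determined by $A_q$. It therefore takes at most $4^{2^q}$ values. Its squared Hilbert–Schmidt norm is at most $T_{A_{q-1}}$. Its row and column sums are at most $\nu_{q-1}$, and hence so is its operator norm. Apply Lemma 2 below conditionally, and then use Jensen's inequality and (10). The expected maximum is
$$
\lesssim2^{q/2}(n^2\delta_{q-1}+2^q\nu_{q-1})^{1/2}+2^q\nu_{q-1}\lesssim na_{q-1},
$$
where we used (9) and $\nu^{1/2}\le\nu$ for integers $\nu\ge0$.

Adding the four bounds in (8) proves (7). ∎

**Lemma 2.** *Let $\mathcal M$ be a set of at most $4^p$ matrices, $p\ge1$, with Hilbert–Schmidt norms at most $\alpha$ and operator norms at most $\beta$. Then $E\max_{\mathcal M}|\sigma^T\mathbf M\sigma'|\lesssim p^{1/2}\alpha+p\beta$.*

*Proof.* The argument is standard. Since $\cosh x\le e^{x^2/2}$, replacing $\sigma$ and then $\sigma'$ by standard Gaussian vectors increases the moment generating function. If $s_i$ are the singular values of $\mathbf M$ and $|t|\beta\le1/2$, this gives
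$$
E\exp(t\sigma^T\mathbf M\sigma')\le\prod_i(1-t^2s_i^2)^{-1/2}\le e^{t^2\alpha^2}.
$$
For such $t>0$, the expected maximum is thus at most $t^{-1}\log(2\cdot4^p)+t\alpha^2$. Take $t=\min\{p^{1/2}/\alpha,1/(2\beta)\}$. ∎

### Proof of Theorem 2

Let $n_1=\lfloor n/m\rfloor$. Permute the observations, form $m$ consecutive blocks of size $n_1$, and let $\mathbb P^{(k)}$ be the empirical measure of block $k$. Averaging over permutations turns $(\mathbb P^{(1)}\times\cdots\times\mathbb P^{(m)})f$ into $\mathbb U_nf$, and each $\mathbb P^{(k)}$ into $\mathbb P_n$. By telescoping, $\mathbb R_nf$ is the average of
$$
\sum_{k=2}^m\big\{(\mathbb P^{(1)}\times\cdots\times\mathbb P^{(k-1)}-P^{k-1})\times(\mathbb P^{(k)}-P)\times P^{m-k}\big\}f.
$$

The average includes all permutations within blocks. We may therefore replace $\mathbb P^{(1)}\times\cdots\times\mathbb P^{(k-1)}$ by the empirical measure of the $n_1$ i.i.d. vectors formed from corresponding members of these blocks. The $k$th term becomes $\mathbb D_{n_1}/n_1$ applied to $f$ with its last $m-k$ arguments integrated out. This integration preserves the nested brackets and does not increase their sizes.

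Consequently (7) holds for $n\mathbb R_n$, with $n_1$ in place of $n$ on the right and a constant depending on $m$. The elementary bound $E(\mathbb D_nf)^2\le\|f\|_2^2$ gives, in the same way,
$$
E|n\mathbb R_nf|\lesssim\|f\|_{L_2(P^m)}. \tag{13}
$$

For $j=1,2$, let $t_q=\inf\{t:N_*(t^j)\le2^{2^q}\}$. Then
$$
\sum_q2^{q/2}t_q=\int_0^1\sum_{q:\,t<t_q}2^{q/2}\,dt\lesssim\int_0^1\{\log N_*(t^j)\}^{1/2}dt.
$$
When the last integral is finite, $\delta_0=1$ and $\delta_q=(t_q+2^{-q})^j$ form an admissible sequence with $\sum_q2^{q/2}\delta_q^{1/j}<\infty$.

(a) Take $j=1$. Then
$$
n^{-1/2}\sum_{q\le J}a_q\le\sum_{q\le J}2^{(q-J)/2}(\delta_q^{1/2}+2^{q/2}\delta_q)\to0.
$$
With (7) and (13), this bounds the remainder. A bracket of size $\delta$ for $f$ gives a bracket of sup-norm width $m\delta$ for $\zeta_f$. The class $\{\zeta_f\}$ thus has a finite $L_2$ bracketing integral and is Donsker (Ossiander, 1987). The Gaussian limit follows from (2).

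(b) Take $j=2$, so that $\sum_qa_q<\infty$. The bound $O(1/n)$ follows from (7) and (13). Inequality (7) also gives
$$
\lim_{q_0\to\infty}\limsup_{n\to\infty}E\sup_f|n\mathbb R_n(f-f_{q_0})|=0. \tag{14}
$$
For a fixed kernel, the Hoeffding components of order three or more are $O_p(n^{-3/2})$. The component of order two, multiplied by $n$, converges to a Gaussian chaos (Serfling, 1980, Section 5.5.2). By linearity the finite-dimensional distributions converge. By (14) the process is asymptotically tight, and weak convergence follows (VW, Theorems 1.5.4 and 1.5.6).

To prove (5), fix $q_0$ and $\eta>0$. For each pair of cells of $\mathcal A_{q_0}$ at $L_1$ distance zero, select members $h,h'$ with $P^m|h-h'|\le\eta$. For large $n$, any $f,f'$ in (5) belong to such a pair of cells. The supremum in (5) is then at most
$$
4\sup_f|n\mathbb R_n(f-f_{q_0})|+\sum_{(h,h')}|n\mathbb R_n(h-h')|.
$$
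By (13), the sum has expectation $\lesssim|\mathcal A_{q_0}|^2\eta^{1/2}$. Let $n\to\infty$, then $\eta\to0$, then $q_0\to\infty$.

(c) Use (7) and (13) with $\delta_0=1$ and $\delta_q=C2^{-q/\gamma}$.

The same arguments apply directly to $\mathbb D_n$. ∎

### Proof of Theorem 3

(a) We adapt the example of Durst and Dudley (1981). Choose disjoint intervals in $[0,1)$, with $2^q$ intervals of length $2^{-q}(\delta_q-\delta_{q+1})$ at each level $q\ge0$. Let $P=Q$ be uniform on $[0,1)$. Let $\mathcal F$ consist of the kernels
$$
f_S(u,u')=I\{(u+u')\bmod1\in S\},
$$
where $S$ is a finite union of these intervals. Fewer than $2^q$ intervals have level below $q$, and the rest have total length $\delta_q$. Since $\|f_S\|_*=|S|$ for any measurable $S$, the sequence is admissible.

For a single interval $S$, the kernel $f_S-|S|$ has mean zero in each argument. Desymmetrization and Khintchine's inequality, applied in each sample, give
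$$
E|\mathbb D_nf_S|\gtrsim E\big\{(\mathbb P_n\times\mathbb Q_n)(f_S-|S|)^2\big\}^{1/2}\to\{|S|(1-|S|)\}^{1/2}.
$$
Moreover, $E\sup_f\mathbb D_nf=\sum_SE(\mathbb D_nf_S)_+=\frac12\sum_SE|\mathbb D_nf_S|$, where the sums run over single intervals. Since $\delta_q^{1/2}\le\sum_{r\ge q}(\delta_r-\delta_{r+1})^{1/2}$,
$$
\sum_S|S|^{1/2}=\sum_q\{2^q(\delta_q-\delta_{q+1})\}^{1/2}\gtrsim\sum_q(2^q\delta_q)^{1/2}=\infty.
$$
Fatou's lemma completes the proof.

(b) Fix $\eta\in(0,1)$ and put $r=\eta n^{-1/d}$. Let $\Psi:\mathbb R^d\to[0,1]$ be smooth, with $\Psi(0)=1$ and support in the unit ball. There is $c_0=c_0(s,d)\in(0,1]$ such that $\sum_i\alpha_i\Psi\{(x-x_i)/r\}$ belongs to $\mathcal H^s$ whenever the centres are more than $2r$ apart and $|\alpha_i|\le c_0r^s$.

Divide $[0,1)$ into intervals of length $\delta=1/\lceil1/(c_0r^s)\rceil$. Give each observation $(t,x)$ a *target* in the interval containing $t$. The target lies $0.4$ of the way along the interval for the first sample, and $0.6$ of the way for the second.

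Call an observation *isolated* if its covariate is more than $2r$ from the other $2n-1$ covariates. This fails with probability $\lesssim\eta^d$, independently of the $t$-coordinates. Let $\widehat g$ have one bump at each isolated observation, with height chosen so that $t+\widehat g(x)$ equals the target. Then $\widehat g\in\mathcal H^s$, it vanishes at the other observations, and
$$
\|\widehat g\|_\infty\le\delta\le n^{-s/d},\qquad\int|\widehat g|\lesssim\eta^d\delta.
$$

Let $\mu_n,\mu_n'$ be the empirical measures of all the targets in the two samples, let $\mu$ be uniform on $[0,1)$, and put
$$
\overline D=\{(\mu_n-\mu)\times(\mu_n'-\mu)\}I(t\le t').
$$
Compare the four terms of $\mathbb D_nf_{\widehat g}/n$ with those of $\overline D$. A sample pair contributes differently only if its $t$-coordinates share an interval and one of its members is not isolated. This has probability $\lesssim\eta^d\delta$. Each of the other three terms differs by at most $2\int|\widehat g|$ plus $\delta$ times the fraction of nonisolated observations in a sample. Hence
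$$
E|\mathbb D_nf_{\widehat g}/n-\overline D|\lesssim\eta^d\delta.
$$

The signed measures $E\mu_n-\mu$ and $E\mu_n'-\mu$ give mass zero to every interval. Only pairs in a common interval therefore contribute to $E\overline D$, and
$$
E\overline D=\delta^{-1}\delta^2(1-0.6-0.6+0.5)=0.3\,\delta.
$$
For a small fixed $\eta$, we obtain $E\mathbb D_nf_{\widehat g}\ge0.2\,n\delta\gtrsim n^{1-s/d}$. Since $E\mathbb D_nf_0=0$, the result follows. ∎

## Appendix C: Proofs of Theorems 4 and 5

### Proof of Theorem 4

The criterion ignores additive constants. We may therefore centre every $g\in\mathcal G$ so that $Eg(X)=0$, with $\epsilon$ absorbing the mean of $g_0$. The set $\Theta$ remains compact in the sup norm. After discarding a null set, $g_0(x)$ lies in the support of $g_0(X)$ for every $x$.

For a direction $h=(h_1,h_2)$, with $h_1\in\mathbb R$ and $h_2$ a bounded centred function, write
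$$
\|h\|=|h_1|+\|h_2\|_{L_2(P_X)},\qquad |h|_x=\|h\|+|h_2(x)|,\qquad \|h\|_\infty=|h_1|+\|h_2\|_\infty.
$$
Let $F_\theta$ be the distribution function of $v_\theta(Z)$, and put
$$
\pi_\theta(y,x)=F_\theta\{v_\theta(y,x)\},\qquad M(\theta)=E\phi\{I(Y_1\le Y_2),\pi_\theta(Y_2,X_1)\},\qquad \varepsilon_n=n^{-1/(2+\gamma)}.
$$
Primes on $\phi$ refer to its second argument, and $D$ denotes differentiation in $\theta$.

Let $G(\lambda,t,x)=\Pr(Y^{(\lambda)}\le t\mid X=x)$. It equals $F_0\{y^{(\lambda_0)}-g_0(x)\}$ when $t=y^{(\lambda)}$, and it is locally constant when $t$ lies outside the transformed interval $\mathcal Y$. By Condition 1, its derivatives in $(\lambda,t)$ up to order three are continuous and uniformly bounded. In particular, $v_\theta(Y_3,X_3)$ and $v_\theta(Y_2,X_1)$ have uniformly bounded densities.

#### Step 1: Linearization of $\ell_n$

With $I_{12}=I(y_1\le y_2)$ and $\pi=\pi_\theta(y_2,x_1)$, define the bounded kernel
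$$
f_\theta(z_1,z_2,z_3)=\phi(I_{12},\pi)+\phi'(I_{12},\pi)\big[I\{v_\theta(z_3)\le v_\theta(y_2,x_1)\}-\pi\big].
$$
Put $\pi_{ij}=\pi_\theta(Y_j,X_i)$ and $\Delta_{ij}=\widehat\pi_{ij}-\pi_{ij}$. Taylor's formula gives $\ell_n(\theta)=\mathbb U_nf_\theta+S_n(\theta)$, where
$$
S_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\Delta_{ij}^2\int_0^1(1-t)\,\phi''(I_{ij},\pi_{ij}+t\Delta_{ij})\,dt.
$$
The mean of $f_\theta$ is $M(\theta)$. Up to a term that does not depend on $z=(y,x)$, its projection is
$$
\begin{aligned}
\zeta_\theta(z)={}&E\phi\{I(y\le Y_2),\pi_\theta(Y_2,x)\}+E\phi\{I(Y_1\le y),\pi_\theta(y,X_1)\}\\
&+E\big[\phi'\{I(Y_1\le Y_2),\pi_\theta(Y_2,X_1)\}\,I\{v_\theta(z)\le v_\theta(Y_2,X_1)\}\big].
\end{aligned}\tag{15}
$$
Thus
$$
\ell_n(\theta)=M(\theta)+(\mathbb P_n-P)\zeta_\theta+r_n(\theta),\qquad r_n(\theta)=\mathbb R_nf_\theta+S_n(\theta). \tag{16}
$$
We claim that
$$
\sup_\theta|r_n(\theta)|=O_p(\varepsilon_n^2)\qquad\text{if }\gamma<2, \tag{17}
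$$
$$
\sup_{\|\theta-\theta'\|_\infty\le\eta_n}|r_n(\theta)-r_n(\theta')|=o_p(1/n)\qquad\text{if }\gamma<1,\ \eta_n\to0. \tag{18}
$$

If $\|\theta-\theta'\|_\infty\le\delta$, then $|v_\theta-v_{\theta'}|+|\pi_\theta-\pi_{\theta'}|\lesssim\delta$, and so
$$
|f_\theta-f_{\theta'}|\lesssim\delta+I\{|v_{\theta'}(z_3)-v_{\theta'}(y_2,x_1)|\le C\delta\}.
$$
By the two density bounds, the right side has $\|\cdot\|_*$-norm $\lesssim\delta$. After an affine rescaling to $[0,1]$, the kernels therefore satisfy $\log N_*(\delta)\lesssim\delta^{-\gamma}$. For $\gamma<2$, the number $\gamma'=1+\gamma/2$ exceeds both 1 and $\gamma$, and $n^{-1/\gamma'}=\varepsilon_n^2$. Theorem 2(c) with exponent $\gamma'$ gives (17) for $\mathbb R_nf_\theta$, and Theorem 2(b) gives (18).

It remains to treat $S_n$. Up to an error of at most $2/n$, $\Delta_{ij}$ is the value of $\mathbb P_n-P$ at the set $\{v_\theta\le v_\theta(Y_j,X_i)\}$. The class of all sets $\{v_\theta\le t\}$ has $L_2$ bracketing entropy $\lesssim\delta^{-2\gamma}\le\delta^{-2\gamma'}$. For a bounded class with this entropy, $\sup|\mathbb P_n-P|=O_p(n^{-1/(2\gamma')})$ (van de Geer, 2000, Theorem 5.11). This gives (17) for $S_n$.

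If $\gamma<1$, that class of sets is Donsker. Then $\sqrt n\Delta_{ij}(\theta)=O_p(1)$ uniformly in $i,j,\theta$. The sets corresponding to $\theta$ and $\theta'$ in (18) differ by probability $O(\eta_n)$. Hence $\sqrt n\{\Delta_{ij}(\theta)-\Delta_{ij}(\theta')\}=o_p(1)$ uniformly. Uniform continuity of $\phi''$ now gives (18) for $S_n$.

**Lemma 3.** *Let $u_\theta$ be either $\pi_\theta$ or $\zeta_\theta$. Uniformly in $z=(y,x)$, in $\lambda\in\Lambda$, and in $g$ in a sup-norm bounded set,*
$$
|Du_\theta[h](z)|\lesssim|h|_x,\qquad|D^2u_\theta[h,h'](z)|\lesssim|h|_x|h'|_x.
$$

*Proof.* We have $F_\theta(t)=EG\{\lambda,t+g(X),X\}$. Since $\phi'$ is affine in its first argument, conditioning on $(X_1,Y_2)$ shows that the last term of (15) equals $\int_{v_\theta(z)}^\infty\chi_\theta(t)\,dt$, where
$$
\chi_\theta(t)=E\Big[\phi'\big(G\{\lambda,t+g(X_1),X_1\},F_\theta(t)\big)\,\partial_tG\{\lambda,t+g(X_1),X_2\}\Big].
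$$
This function vanishes outside a fixed bounded interval. The term therefore equals $\int_0^C\chi_\theta\{v_\theta(z)+t\}\,dt$ for a fixed $C$.

Thus $\pi_\theta(z)$ and $\zeta_\theta(z)$ are obtained from $\lambda$, $g(x)$ and the variables $g(X_i)$ by finitely many integrations and compositions with functions having two bounded continuous derivatives. By the chain rule, each term of the first derivative is an integral of a bounded factor times one of $h_1$, $h_2(x)$, $h_2(X_i)$. Each term of the second derivative has one such factor from $h$ and one from $h'$. The Cauchy–Schwarz inequality gives both bounds. ∎

#### Step 2: Identifiability and curvature

We show that
$$
M(\theta_0)-M(\theta)\gtrsim\|\theta-\theta_0\|^2\qquad(\theta\in\Theta). \tag{19}
$$
Write $\pi_0=\pi_{\theta_0}$. In the expectations below, functions of $(y,x)$ are evaluated at $(Y_2,X_1)$. Since $E\{I(Y_1\le Y_2)\mid X_1,Y_2\}=\pi_0$,
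$$
M(\theta_0)-M(\theta)=E\int_{\pi_0}^{\pi_\theta}w(t)(t-\pi_0)\,dt\gtrsim E(\pi_\theta-\pi_0)^2. \tag{20}
$$
Because $Y$ has a conditional density given $X$, the law of $(Y,X)$ is absolutely continuous with respect to that of $(Y_2,X_1)$.

Suppose that $M(\theta)=M(\theta_0)$. Then $F_\theta\{v_\theta(Z)\}=F_0(\epsilon)$ almost surely, so $v_\theta(Z)$ is almost surely a function of $\epsilon$. Let $L$ be the map $y^{(\lambda_0)}\mapsto y^{(\lambda)}$. There are then $x,x'$ with $g_0(x)\ne g_0(x')$ for which
$$
L\{g_0(x)+e\}-L\{g_0(x')+e\}
$$
is constant in $e$ on the open set $\{F_0'>0\}$. But $L'(y^{(\lambda_0)})=y^{\lambda-\lambda_0}$ is strictly monotone unless $\lambda=\lambda_0$. Hence $\lambda=\lambda_0$. Now $(g-g_0)(X)$ is a function of $\epsilon$, is independent of $\epsilon$, and is centred. It is therefore zero almost surely.

Next, $\partial_tG(\lambda_0,t,x)=F_0'\{t-g_0(x)\}$ and $\partial_\lambda G(\lambda_0,t,x)=-\tau(t)\,\partial_tG(\lambda_0,t,x)$. It follows that
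$$
\dot\pi[h]:=D\pi_{\theta_0}[h](Y_2,X_1)=F_0'(V)\{h_1b(X_1,V)-h_2(X_1)\}.
$$
Put $\langle h,h'\rangle=E\{w(\pi_0)\dot\pi[h]\dot\pi[h']\}$ and $h^*=(1,g^*)$. Then $\dot\pi[h^*]=B$ and $\langle h^*,h^*\rangle=\Sigma_1$.

By (6), $\omega_0(x)$ is a continuous function of $g_0(x)$. It is positive on the compact support of $g_0(X)$, because $\int w\{F_0(e)\}F_0'(e)^2F_0'(e+t)\,de$ is positive for $t$ near zero. So $\omega_0$ is bounded away from zero and $g^*$ is bounded. For centred $h_2$,
$$
\langle h^*,(0,h_2)\rangle=-E\{(\omega_1-\omega_0g^*)h_2\}=-c^*Eh_2=0.
$$
Consequently,
$$
\langle h,h^*\rangle=\Sigma_1h_1,\qquad\langle h,h\rangle=\Sigma_1h_1^2+E\{\omega_0(h_2-h_1g^*)^2\}. \tag{21}
$$

If $\Sigma_1=0$, absolute continuity gives $b(X,\epsilon)=g^*(X)$ almost surely. Then $\tau\{g_0(x)+e\}-\tau\{g_0(x')+e\}$ is constant on $\{F_0'>0\}$ for some $x,x'$ with $g_0(x)\ne g_0(x')$. This is impossible, because $\tau'(y^{(\lambda_0)})=\log y$ is strictly increasing. Thus $\Sigma_1>0$, and (21) yields $\langle h,h\rangle\gtrsim\|h\|^2$.

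Let $h=\theta-\theta_0$. By Lemma 3, the $L_2$ norm of $\pi_\theta-\pi_0-\dot\pi[h]$ is $\lesssim\|h\|\operatorname{ess\,sup}_x|h|_x$. With (20), this proves (19) when the essential supremum is below a small constant. The remaining parameters form a compact set, on which $M(\theta_0)-M(\theta)$ is continuous and positive. Hence (19) holds on all of $\Theta$.

#### Step 3: Rate of convergence of $\widehat\theta$

By Lemma 3, the class $\{\zeta_\theta\}$ has sup-norm entropy $\lesssim\delta^{-\gamma}$. By Lemma 3 and (19),
$$
P(\zeta_\theta-\zeta_{\theta_0})^2\lesssim\|\theta-\theta_0\|^2\lesssim M(\theta_0)-M(\theta).
$$
In view of (16) and (17), Lemma 4 below applies. Together with (19), it gives $\|\widehat\theta-\theta_0\|=O_p(\varepsilon_n)$, which is part (a).

**Lemma 4.** *Let $M$ be a bounded function maximized at $\theta_0$, and put $d(\theta)^2=M(\theta_0)-M(\theta)$. Let $\{\zeta_\theta\}$ be uniformly bounded, with sup-norm entropy $\lesssim\delta^{-\gamma}$ for some $\gamma\in(0,2)$, and suppose that $P(\zeta_\theta-\zeta_{\theta_0})^2\lesssim d(\theta)^2$. If*
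$$
d(\widehat\theta)^2\le(\mathbb P_n-P)(\zeta_{\widehat\theta}-\zeta_{\theta_0})+O_p(\varepsilon_n^2),
$$
*then $d(\widehat\theta)=O_p(\varepsilon_n)$.*

*Proof.* This is the usual peeling argument. The local bracketing inequality (VW, Lemma 3.4.2) gives
$$
E\sup_{d(\theta)\le\delta}|(\mathbb P_n-P)(\zeta_\theta-\zeta_{\theta_0})|\lesssim n^{-1/2}\delta^{1-\gamma/2}+n^{-1}\delta^{-\gamma}.
$$
At $\delta=2^j\varepsilon_n$ with $j\ge0$, this is $\lesssim2^j\varepsilon_n^2$. Consider the event that some $\theta$ with $2^{j-1}\varepsilon_n<d(\theta)\le2^j\varepsilon_n$ satisfies $(\mathbb P_n-P)(\zeta_\theta-\zeta_{\theta_0})\ge d(\theta)^2/2$. By Markov's inequality, its probability is $\lesssim2^{-j}$. Sum over $j\ge j_0$ and let $j_0\to\infty$. ∎

#### Step 4: Asymptotic normality of $\widehat\lambda$

Let $\gamma<1$. We first differentiate (15) at $\theta_0$ in the direction $h^*$. The first term gives $\varphi$ and the second gives zero. The third equals
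$$
-E\big[w(\pi_\theta)(\pi_\theta-\pi_0)\,I\{v_\theta(z)\le v_\theta(Y_2,X_1)\}\big],
$$
whose derivative is $\psi$ by dominated convergence. Hence $D\zeta_{\theta_0}[h^*]=\varphi+\psi$. Lemma 3 also gives
$$
DM_\theta[h]=-E\{w(\pi_\theta)(\pi_\theta-\pi_0)D\pi_\theta[h]\}=-\langle\theta-\theta_0,h\rangle+O(\|h\|_\infty\|\theta-\theta_0\|^2). \tag{22}
$$

Fix $\eta>0$ and a sign, and put
$$
t=\pm\eta n^{-1/2},\qquad\widehat h=h^*\pm c_1^{-1}(0,g_0-\widehat g),\qquad\theta_u=\widehat\theta+u\widehat h,
$$
for $u$ between 0 and $t$. For large $n$, the function component of $\theta_u$ is a convex combination of $\widehat g$ and $g_0\pm c_1g^*$. Thus $\theta_u\in\Theta$ with probability tending to one. Also $\|\widehat h\|_\infty\lesssim1$, and $\|\widehat h-h^*\|+\|\theta_u-\theta_0\|=O_p(\varepsilon_n)$ uniformly in $u$.

Since $\varepsilon_n^2=o(n^{-1/2})$, equations (21) and (22) give, uniformly in $u$,
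$$
DM_{\theta_u}[\widehat h]=-\Sigma_1(\widehat\lambda+u-\lambda_0)+o_p(n^{-1/2}).
$$
Consider the functions $D\zeta_\theta[h]$ with $\theta\in\Theta$ and $h=h^*\pm c_1^{-1}(0,g_0-g)$, $g\in\mathcal G$. By Lemma 3 they have sup-norm entropy $\lesssim\delta^{-\gamma}$, so they form a Donsker class. The same lemma shows that $D\zeta_{\theta_u}[\widehat h]$ is within $O_p(\varepsilon_n)$ of $\varphi+\psi$ in $L_2(P)$. Therefore, uniformly in $u$,
$$
(\mathbb P_n-P)D\zeta_{\theta_u}[\widehat h]=(\mathbb P_n-P)(\varphi+\psi)+o_p(n^{-1/2}).
$$

Integrate these two expansions over $u$, and use (16) and (18). With probability tending to one,
$$
0\ge\ell_n(\theta_t)-\ell_n(\widehat\theta)=t\big\{(\mathbb P_n-P)(\varphi+\psi)-\Sigma_1(\widehat\lambda-\lambda_0)\big\}-\tfrac12\Sigma_1t^2+o_p(1/n).
$$
Taking both signs of $t$, we obtain
$$
\sqrt n\,\big|(\mathbb P_n-P)(\varphi+\psi)-\Sigma_1(\widehat\lambda-\lambda_0)\big|\le\tfrac12\Sigma_1\eta+o_p(1).
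$$
Since $\eta$ is arbitrary, the central limit theorem proves part (b). ∎

### Proof of Theorem 5

We follow the projection argument of Clémençon et al. (2008). Let $f_v(z,z')=I(y>y')I\{v(x)>v(x')\}$, with projection $\zeta_v$. By (4) and Theorem 2(c) with exponent $1+\gamma/2$,
$$
\sup_v|\mathbb R_nf_v|=O_p(\varepsilon_n^2).
$$
The density bound also gives $\|\zeta_v-\zeta_{v'}\|_\infty\lesssim\|v-v'\|_\infty$. So $\{\zeta_v\}$ has sup-norm entropy $\lesssim\delta^{-\gamma}$.

Let $W_v$ be the event that $v$ and $v_0$ order $X_1$ and $X_2$ differently, and put $u_v(x)=\Pr(W_v\mid X_1=x)$. Ties have probability zero. Hence $|\zeta_v-\zeta_{v_0}|(y,x)\le2u_v(x)$, and
$$
C(v_0)-C(v)=\tfrac12E\{|\rho(X_1,X_2)|\,I(W_v)\}.
$$
By Condition 5,
$$
E\{|\rho(X_1,X_2)|\,I(W_v)\mid X_1=x\}\ge\int_0^\infty\{u_v(x)-Kt\}_+\,dt=\frac{u_v(x)^2}{2K}.
$$
It follows that $P(\zeta_v-\zeta_{v_0})^2\le16K\{C(v_0)-C(v)\}$. Since $C_n(\widehat v)\ge C_n(v_0)$, decomposition (2) and Lemma 4 with $M=C$ complete the proof. ∎

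## References

Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Annals of Probability*, 21, 1494–1542.

Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. *Journal of the Royal Statistical Society, Series B*, 26, 211–252.

Breunig, C. and Martin, S. (2020). Nonclassical measurement error in the outcome variable. arXiv:2009.12665.

Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. *Probability Theory and Related Fields*, 176, 1097–1163.

Chiang, H. D. (2025). Maximal inequalities for separately exchangeable empirical processes. arXiv:2502.11432.

Clémençon, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 844–874.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* New York: Springer.

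Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6, 899–929.

Durst, M. and Dudley, R. M. (1981). Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probability and Mathematical Statistics*, 1, 109–115.

Erdős, P. and Tetali, P. (1990). Representations of integers as the sum of $k$ terms. *Random Structures and Algorithms*, 1, 245–261.

Fan, Y., Han, F., Li, W., and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *Journal of Econometrics*, 214, 379–412.

Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures and Algorithms*, 27, 251–275.

Foster, A. M., Tian, L., and Wei, L. J. (2001). Estimation for the Box–Cox transformation model without assuming parametric error distribution. *Journal of the American Statistical Association*, 96, 1097–1101.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics*, 35, 303–316.

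Han, Q. (2022). Multiplier U-processes: sharp bounds and applications. *Bernoulli*, 28, 87–124.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Janson, S. and Ruciński, A. (2004). The deletion method for upper tail estimates. *Combinatorica*, 24, 615–640.

Li, P., Yu, T., Chen, B., and Qin, J. (2021). Maximum profile binomial likelihood estimation for the semiparametric Box–Cox power transformation model. arXiv:2105.08677.

Linton, O., Sperlich, S., and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. *Annals of Statistics*, 36, 686–718.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Annals of Statistics*, 15, 780–799.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15, 897–919.

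Rödl, V. and Ruciński, A. (1995). Threshold functions for Ramsey properties. *Journal of the American Mathematical Society*, 8, 917–942.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics.* New York: Wiley.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61, 123–137.

Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Annals of Statistics*, 22, 439–459.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Heidelberg: Springer.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge: Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.
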